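\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title{Order-Optimal Transparent Scheduling of Adaptive Short Video Recommendations in Slotted Peer-to-Peer CDNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peer-to-peer content delivery networks serve short videos cheaply, but each peer can handle only a few simultaneous requests. Gao, Li and Zhao showed that reordering playlists lowers the delivery cost to a minimum-cost flow bound, provided that playlists are known in advance, all orders are equally acceptable, and no user leaves. We remove these three assumptions, while keeping the assumption that a download takes one time slot. Each user follows an arbitrary randomized recommender that reacts to that user's own history, and may join, pause or leave. The scheduler must be \emph{transparent}: every user's session keeps exactly its original distribution. Suppose that peers have equal cost and capacity $d$, and that no recommendation puts probability more than $1/k$ on the cache of one peer. We give a polynomial-time online scheduler whose expected cost exceeds the flow bound by at most the cost of moving a fraction $2/\sqrt{kd}$ of the peer capacity to the CDN. This fraction is independent of the horizon and the network size. For integer $k$ it is worst-case optimal within a factor of $10$, even among clairvoyant schedulers. Without the condition on recommendations, the optimal worst-case online excess per peer and slot has order $\max\{\sigma,\sigma^{2/3}\}$, where $\sigma$ bounds the standard deviation of a peer's one-slot demand forecast when users are independent.
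\end{abstract}

\section{Introduction}

Delivery is a major expense for short video platforms. A Peer-to-Peer Content Delivery Network (PCDN) reduces it by serving requests from inexpensive edge devices, with a conventional CDN as the fallback. Because these devices are small, even chance coincidences of requests overload them. Gao, Li and Zhao~\cite{gao} observed that the server can prevent such coincidences by choosing the playback order. Using K\H{o}nig's edge coloring theorem, they proved that free reordering attains the value of a minimum-cost flow problem that involves only average demand.

However, this result needs every playlist to be fixed in advance, indifferent to order, and watched to the end. A deployed recommender prefers some videos to others and revises its preferences after each swipe. Users leave at times that depend on what they were shown, a case that~\cite{gao} lists as future work. A change of order then alters which videos are watched at all, so it is no longer invisible to the user. The question is whether the savings survive if the user's experience may not change.

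Existing approaches do not answer this question. Manifest reordering~\cite{silc} improves cache reuse, and it also permutes a given list. Network-friendly recommendation~\cite{nfr,fair} handles long random sessions, but it obtains its savings by shifting recommendations toward content that is cheap to deliver.

In this paper, we use a different degree of freedom: the correlation between the random recommendations of different users. We call a scheduler \emph{transparent} if each user's whole session, including feedback and departure time, has exactly the distribution that it would have without the scheduler. Expected watch time, retention and exposure of every video are then unchanged. We keep the slotted model of~\cite{gao}, with fixed caches and one slot per download, and let each session be an arbitrary process driven by its own history.

In this model the flow problem for the expected demand is a lower bound on the cost of every transparent scheduler. We show how closely it can be approached. Suppose that each recommendation puts probability at most $1/k$ on any one peer. Our algorithm, Minimum-cost Flow with Pairwise Rounding (MFPR), sees only the current recommendation probabilities. It loses the equivalent of at most $2\sqrt{d/k}$ requests per slot at a peer of capacity $d$ (Theorem~\ref{thm:main}). Independent draws can lose order $\sqrt d$ for every $k$. The main obstacle is that coordination correlates the users' histories, and adaptive recommenders can turn this correlation into a flash crowd. MFPR coordinates only two users in each elementary step. As a result, it at most doubles the variance of \emph{every} sum of per-user quantities, over any horizon.

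Finally, we prove matching lower bounds. The order $\sqrt{d/k}$ cannot be improved, even with knowledge of the future (Theorem~\ref{thm:lower}). Thus, for the worst-case fraction of capacity lost, a $k$-way random choice is worth a $k$-fold larger peer, up to constants. We also treat recommenders that do not spread their choices. For them, the optimal worst-case online loss has order $\max\{\sigma,\sigma^{2/3}\}$, where $\sigma$ measures only the part of the demand fluctuation that can be predicted one slot ahead (Theorem~\ref{thm:sigma}).

Section~\ref{sec:background} reviews related techniques and explains the obstacle. Section~\ref{sec:model} defines the model. Section~\ref{sec:theory} develops and analyzes MFPR. Section~\ref{sec:evaluation} proves the lower bounds and treats general recommenders, and Section~\ref{sec:conclusion} concludes.

\section{Background and Motivation}\label{sec:background}

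\subsection{Dependent Rounding and Coupling}

For a single slot, transparent scheduling is a classical problem. A fractional assignment can be rounded with exact marginals and no violation of integer capacities~\cite{gandhi}. This rounding may, however, correlate distant users strongly. Chekuri, Vondr\'ak and Zenklusen~\cite{cvz} and Bansal~\cite{bansal} give up a fraction $\delta$ of a matching and obtain concentration within a factor $O(1/\delta)$ of independent rounding. Such a trade-off leads to a loss of order $k^{-1/3}$ in our problem at $d=1$. The optimal rate $k^{-1/2}$ comes from a rounding whose loss vanishes while its variance factor stays bounded.

Our rounding uses two known ingredients. The first is pivotal sampling~\cite{deville,srinivasan}. The second is to visit one side of a bipartite graph in sequence and use conditional matching probabilities, as in online matching~\cite{cohen,naor}, where pivotal sampling has also been used~\cite{braverman}. In particular, Cohen and Wajc~\cite{cohen} lose a fraction $O(\sqrt{(\log k)/k})$ in a fixed $k$-regular graph under adversarial arrivals. In our problem the fractional assignment of each slot depends, in an unknown way, on all earlier rounding outcomes.

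The principle that a bound on correlation survives adaptive local use appears in the work of Beigi and Gohari on non-local boxes~\cite{beigi}. Lemma~\ref{lem:time} is an elementary version for variances. Keeping processes apart while preserving their laws is also the aim of avoidance coupling~\cite{angel}. That work concerns known random walks that move in turn and must never collide.

\subsection{Flash Crowds Created by the Scheduler}\label{sec:ring}

Place an even number $N$ of users, and $N$ unit-capacity peers, alternately on a ring. In the first slot, each user is recommended a video from the left or right neighbor with equal probability. To avoid the CDN, the scheduler must send everybody left or everybody right. In the second slot, users who went left are recommended a uniformly random video from one half of the peers, and the others from the other half.

The expected demand at every peer is $1$ in both slots. Yet a scheduler that is optimal in the first slot sends $N/2$ requests to the CDN in the second. It has created a flash crowd without changing any user's distribution. A good scheduler must accept a little overflow now to limit correlation later.

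\section{System model and problem formulation}\label{sec:model}

\subsection{Application scenario}

The scheduler sits between the recommender and the network. In each slot, the recommender gives it a probability distribution for each user's next download. The scheduler performs the draws and assigns the delivery nodes. For example, suppose that two users should each receive $v_1$ or $v_2$ with equal probability, and that these videos lie on two different unit-capacity peers. Independent draws need the CDN half of the time. A single coin that gives the users opposite videos never needs it.

\subsection{System description}

There are finite sets $\mathcal U$ of users and $\mathcal V$ of videos, and slots $t=1,\dots,T$. Peer $n\in\{1,\dots,N\}$ stores $S_n\subseteq\mathcal V$. It serves at most $d_n$ downloads per slot, where $d_n$ is a positive integer, at cost $c_n\ge0$ each. Node $0$ is the CDN. It stores $S_0=\mathcal V$, has unlimited capacity, and has cost $c_0\ge\max_n c_n$. Write $g_n=c_0-c_n$. A download occupies one node for one slot.

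In slot $t$, user $u$ first produces a signal $Z_{u,t}$ from a finite set, representing feedback or context. Given the whole past of the system, the signals of different users are independent, and the law of $Z_{u,t}$ depends only on $u$'s own past. The recommender then maps the history
\[
H_{u,t}=(Z_{u,1},V_{u,1},\dots,Z_{u,t-1},V_{u,t-1},Z_{u,t})
\]
to a distribution $q_{u,t}$ on $\mathcal V\cup\{\bot\}$ for the next download $V_{u,t}$. The symbol $\bot$ means no download, so it covers late arrivals, pauses and departures. The signal laws and recommendation maps are arbitrary and may differ between users and slots. The \emph{session} of $u$ is $(Z_{u,t},V_{u,t})_{t\le T}$. Its \emph{native law} is obtained by drawing each $V_{u,t}$ from $q_{u,t}$.

\begin{table}[ht]
\centering
\caption{Main notation.}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$S_n,\ d_n,\ g_n$ & Cache, capacity and saving per download of peer $n$\\
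$q_{u,t}$ & Recommendation distribution of user $u$ in slot $t$\\
$C,\ F$ & Total delivery cost and flow bound\\
$p_{u,n,t}$ & Mass of $q_{u,t}$ that an optimal flow routes to peer $n$\\
$\sigma_{n,t}$ & Predictable fluctuation at peer $n$ in slot $t$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem formulation}

A \emph{transparent schedule} is any joint distribution of sessions and node assignments that respects caches and capacities and gives each session its native law. This definition allows full knowledge of the future. An \emph{online scheduler} knows the network, but uses only the recommendation distributions seen so far, its earlier choices and its own coins. It is transparent if it produces a transparent schedule on every instance. The objective is to minimize the expectation of the total delivery cost $C$.

\paragraph{Flow bound.}
Let $\lambda_{v,t}=\sum_u\Pr(V_{u,t}=v)$ under the native laws. Define $F=\sum_tF_t$, where
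\begin{equation}\label{eq:flow}
\begin{aligned}
F_t=\min_{y\ge0}\quad&\sum_{v,n}c_ny_{v,n}\\
\text{s.t.}\quad&\sum_{n=0}^Ny_{v,n}=\lambda_{v,t}\ \ (v\in\mathcal V),\qquad
\sum_vy_{v,n}\le d_n\ \ (n\ge1),\qquad y_{v,n}=0\ \ (v\notin S_n).
\end{aligned}
\end{equation}
The expected download counts of any transparent schedule are feasible in~\eqref{eq:flow}. Hence $\E C\ge F$, even if downloads could be split between nodes. If each session is a uniformly random order of $T$ fixed videos, then $F$ is exactly the optimal cost in~\cite{gao}.

\paragraph{Diversity and predictable fluctuation.}
Fix an optimal $y$ for each slot and put $\rho_t(v,n)=y_{v,n}/\lambda_{v,t}$. Videos with $\lambda_{v,t}=0$ are routed to node $0$. For each peer $n$, define
\[
p_{u,n,t}=\sum_{v\in\mathcal V}q_{u,t}(v)\rho_t(v,n),
\qquad
\sigma_{n,t}^2=\sum_u\Var(p_{u,n,t}),
\]
with variances taken under the native laws. Each $p_{u,n,t}$ is a function of $H_{u,t}$, and
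\begin{equation}\label{eq:mean}
\sum_u\E p_{u,n,t}\le d_n.
\end{equation}
The sum $\sum_up_{u,n,t}$ forecasts the demand at peer $n$ just before the draws of slot $t$. Its standard deviation is $\sigma_{n,t}$ when the sessions are independent.

An instance is \emph{$k$-diverse} if, for some choice of optimal flows, $p_{u,n,t}\le1/k$ almost surely for all users, peers and slots. A sufficient condition is that $q_{u,t}(S_n)\le1/k$ always holds for every peer.

\section{Theoretical Analysis and Proposed Algorithm}\label{sec:theory}

An online scheduler does not know $\lambda$ and cannot solve~\eqref{eq:flow}. We instead solve a flow problem for the current recommendations, and round it so that the flow problems of later slots remain cheap.

\subsection{Flow Problem Construction}\label{sec:network}

Given the distributions $q_{u,t}$ and a parameter $k_t\ge1$, we build the following network.
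\begin{itemize}
\item \textbf{Demand vertices:} Vertex $(u,v)$, for $v\in\mathcal V$, supplies $q_{u,t}(v)$ units.
\item \textbf{Delivery edges:} If $v\in S_n$, an edge of cost $c_n$ leads from $(u,v)$ to a vertex $(u,n)$.
\item \textbf{Diversity edges:} An edge leads from $(u,n)$ to $n$. It has capacity $1/k_t$ if $n$ is a peer.
\item \textbf{Capacity edges:} An edge leads from $n$ to the sink. It has capacity $d_n$ if $n$ is a peer.
\end{itemize}
All other costs are zero and all other capacities are infinite. The CDN makes the problem feasible. Let $\Phi_t$ be its minimum cost, and let $x_{u,v,n}$ be an optimal flow on the delivery edges. Set $x_{u,\bot,0}=q_{u,t}(\bot)$ and $x_{u,n}=\sum_vx_{u,v,n}$, where the sum includes $\bot$ when $n=0$. Then
\begin{equation}\label{eq:frac}
x_{u,n}\ge0,\qquad\sum_{n=0}^Nx_{u,n}=1,\qquad\sum_ux_{u,n}\le d_n\quad(n\ge1).
\end{equation}

\subsection{Cost Analysis}

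We say that a family $(A_u)_{u\in\mathcal U}$ of random elements has \emph{variance factor} $\beta$ if
\[
\Var\Big(\sum_uf_u(A_u)\Big)\le\beta\sum_u\Var f_u(A_u)
\quad\text{for all real functions }f_u.
\]
Independent families have variance factor $1$. We write $a^+=\max\{a,0\}$.

\begin{theorem}\label{thm:main}
For any $k_1,\dots,k_T\ge1$ there is a transparent online scheduler, MFPR, such that on every instance and for every choice of optimal flows in~\eqref{eq:flow},
\begin{equation}\label{eq:main}
\E C\le F+\sum_{t=1}^T\sum_{n=1}^Ng_n
\Big(2\sqrt{d_n/k_t}+\sum_u\E\big(p_{u,n,t}-1/k_t\big)^+\Big).
\end{equation}
The sessions that it produces have variance factor $2$. In particular, on a $k$-diverse instance with $d_n=d$ and $g_n=g$, the choice $k_t=k$ gives
\[
0\le\E C-F\le\frac{2}{\sqrt{kd}}\cdot gNdT.
\]
\end{theorem}

The proof uses one lemma for a single slot and one for the passage between slots. We also use the following fact repeatedly: if $\E X\le d$, then
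\begin{equation}\label{eq:plus}
\E(X-d)^+\le\E(X-\E X)^+=\tfrac12\E|X-\E X|\le\tfrac12\sqrt{\Var X}.
\end{equation}

\begin{lemma}\label{lem:round}
Let $x$ satisfy~\eqref{eq:frac}, with $x_{u,n}\le1/k$ for every user $u$ and peer $n$. There are random nodes $J_u\in\{0,\dots,N\}$ with $\Pr(J_u=n)=x_{u,n}$ and variance factor $2$ whose loads $Y_n=|\{u:J_u=n\}|$ satisfy
\[
\E(Y_n-d_n)^+\le\frac{\pi}{2\sqrt2}\sqrt{d_n/k}\qquad(n\ge1).
\]
\end{lemma}

\begin{proof}
\textbf{(1) Construction.}
Give the peers independent uniform labels $\tau_n\in(0,1)$ and visit them in decreasing order of label. Let
\[
r_{u,n}=1-\sum_{m\text{ visited before }n}x_{u,m}.
\]
All users start undecided. On visiting $n$, set $h_u=x_{u,n}/r_{u,n}\in[0,1]$ for each undecided user, and let $\Lambda_n$ be the sum of these values.

Round the values by pivotal sampling, as follows. While two of them, $h_u$ and $h_w$, lie in $(0,1)$, put $\alpha=\min\{1-h_u,h_w\}$ and $\gamma=\min\{h_u,1-h_w\}$, and update
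\begin{equation}\label{eq:pivot}
(h_u,h_w)\leftarrow
\begin{cases}
(h_u+\alpha,\ h_w-\alpha)&\text{with probability }\gamma/(\alpha+\gamma),\\
(h_u-\gamma,\ h_w+\gamma)&\text{otherwise.}
\end{cases}
\end{equation}
This preserves the sum and both expectations, and makes at least one value integral. If a single fractional value $h_u$ remains, round it to $1$ with probability $h_u$ and to $0$ otherwise. Users whose value is $1$ become decided, with $J_u=n$. Users still undecided after the last peer receive $J_u=0$.

The denominators are positive. Indeed, at the peer that exhausts a user's remaining mass, that user has $h_u=1$ and becomes decided.

\textbf{(2) Marginals and variance.}
Fix all labels. We attach a probability vector $\mu_u$ on the nodes to each user. For a decided user it is the point mass at $J_u$. For an undecided user during the visit to $n$, set
\[
\mu_u(n)=h_u,\qquad
\mu_u(m)=(1-h_u)\frac{x_{u,m}}{r_{u,n}-x_{u,n}}
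\quad\text{if $m=0$ or $m$ is a later peer.}
\]
If the denominator is zero, then $h_u=1$ throughout the visit and we set the latter entries to zero.

The vector $\mu_u$ starts at $(x_{u,m})_m$, does not change when one visit ends and the next begins, and finishes as the point mass at $J_u$. It is affine in $h_u$, so it is a martingale. This gives the marginals.

Given functions $f_u$, let $D_u^j$ be the change in $\sum_mf_u(m)\mu_u(m)$ at rounding step $j$. At most two of these changes are nonzero, so $(\sum_uD_u^j)^2\le2\sum_u(D_u^j)^2$. Martingale increments are orthogonal, and therefore
\begin{equation}\label{eq:orth}
\Var\Big(\sum_uf_u(J_u)\Big)=\sum_j\E\Big(\sum_uD_u^j\Big)^2
\le2\sum_u\sum_j\E(D_u^j)^2=2\sum_u\Var f_u(J_u).
\end{equation}
The marginals do not depend on the labels, so the same inequality holds without conditioning on them.

\textbf{(3) Overflow.}
Given $\Lambda_n$, the load $Y_n$ has mean $\Lambda_n$ and equals $\lfloor\Lambda_n\rfloor$ or $\lceil\Lambda_n\rceil$. Since $d_n$ is an integer,
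\[
\E(Y_n-d_n)^+=\E(\Lambda_n-d_n)^+.
\]
Summing over users with $x_{u,n}>0$, we have
\[
\Lambda_n=\sum_u\frac{x_{u,n}}{r_{u,n}}\,
\mathbb I(J_u\text{ is not a peer visited before }n).
\]
Given the labels $\tau$, the indicator for $u$ has mean $r_{u,n}$. Part (2) now yields
\begin{equation}\label{eq:hazard}
\E(\Lambda_n\mid\tau)=\sum_ux_{u,n}\le d_n,\qquad
\Var(\Lambda_n\mid\tau)\le2\sum_ux_{u,n}^2\frac{1-r_{u,n}}{r_{u,n}}.
\end{equation}

Next condition only on $\tau_n=\theta$. Fix a user with $x_{u,n}>0$ and drop the index $u$. Let $m$ range over the peers other than $n$ with $x_m>0$. The indicators $B_m=\mathbb I(\tau_m<\theta)$ are independent with mean $\theta$. Put
\[
R=x_0+\sum_mx_mB_m,\qquad R_m=R-x_mB_m.
\]
Then $r_n=x_n+R$ and $1-r_n=\sum_mx_m(1-B_m)$. Because $x_n,x_m\le1/k$,
\[
\frac{x_n}{x_n+R_m}\le\frac{1/k}{1/k+R_m}\le\frac{1/k}{x_m+R_m}.
\]
The variables $B_m$ and $R_m$ are independent. With the convention $0/0=0$, it follows that
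\begin{align*}
\E\frac{x_n(1-r_n)}{r_n}
&=(1-\theta)\sum_m\E\frac{x_mx_n}{x_n+R_m}
\le\frac{1-\theta}{k}\sum_m\E\frac{x_m}{x_m+R_m}\\
&=\frac{1-\theta}{k\theta}\,\E\sum_m\frac{x_mB_m}{R}
\le\frac{1-\theta}{k\theta}.
\end{align*}
The conditional mean in~\eqref{eq:hazard} does not depend on $\tau$. Hence
$\Var(\Lambda_n\mid\tau_n=\theta)\le2d_n(1-\theta)/(k\theta)$.
Applying~\eqref{eq:plus} for each $\theta$ gives
\[
\E(\Lambda_n-d_n)^+\le\sqrt{\frac{d_n}{2k}}\int_0^1\sqrt{\frac{1-\theta}{\theta}}\,d\theta
=\frac{\pi}{2\sqrt2}\sqrt{d_n/k}.\qedhere
\]
\end{proof}

The next lemma shows that variance factors do not accumulate over time.

\begin{lemma}\label{lem:time}
Let $\beta\ge1$. Suppose that an online scheduler has the following property in every slot $t$: given the whole past and the current signals, each $V_{u,t}$ has law $q_{u,t}$, and $(V_{u,t})_u$ has variance factor $\beta$. Then the scheduler is transparent, and the complete sessions have variance factor $\beta$.
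\end{lemma}

\begin{proof}
Reveal the process in $2T$ stages. Stage $2t-1$ reveals the signals of slot $t$. Stage $2t$ reveals the downloads and the scheduler's coins for that slot. Each stage adds one symbol to each session. Given all earlier stages, the new symbol of $u$ has its native conditional law given $u$'s own past. Thus every session has its native law.

Let $f_u$ be a function of the session of $u$, and let $M_u^j$ be its conditional expectation after stage $j$. By backward induction on $j$, $M_u^j$ is a function of the first $j$ symbols of $u$ alone. Given the first $j-1$ stages, the increment $D_u^j=M_u^j-M_u^{j-1}$ is therefore a mean-zero function of the new symbol of $u$.

The new symbols are conditionally independent at odd stages and have conditional variance factor $\beta$ at even stages. In both cases,
\[
\E\Big(\sum_uD_u^j\Big)^2\le\beta\sum_u\E(D_u^j)^2.
\]
Summing over $j$ as in~\eqref{eq:orth} completes the proof.
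\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(1) Construction and transparency.}
In slot $t$, solve the flow problem of Section~\ref{sec:network} and apply Lemma~\ref{lem:round} with $k=k_t$. Given the nodes $J_u$, draw the videos independently, taking $V_{u,t}=v$ with probability $x_{u,v,J_u}/x_{u,J_u}$. Peer $n$ serves up to $d_n$ of the users with $J_u=n$. All other users obtain their drawn video, if any, from the CDN. Caches and capacities are respected.

Condition on the past and the current signals. Then $\Pr(V_{u,t}=v)=\sum_nx_{u,v,n}=q_{u,t}(v)$. For $f_u=f_u(V_{u,t})$, the law of total variance gives
\begin{equation}\label{eq:total}
\Var\Big(\sum_uf_u\Big)=\Var\Big(\sum_u\E(f_u\mid J_u)\Big)+\sum_u\E\Var(f_u\mid J_u)
\le2\sum_u\Var f_u.
\end{equation}
By Lemma~\ref{lem:time}, the scheduler is transparent and the sessions have variance factor $2$.

\textbf{(2) Cost of the fractional flow.}
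Consider the flow $q_{u,t}(v)\rho_t(v,n)$. By transparency, its expected cost is $F_t$. We make it feasible in the network of Section~\ref{sec:network} in two steps. First, for each user $u$ and peer $n$, divert $(p_{u,n,t}-1/k_t)^+$ units to the CDN. This leaves $p'_{u,n}=\min\{p_{u,n,t},1/k_t\}$. Second, divert $(\sum_up'_{u,n}-d_n)^+$ units from each peer $n$. Every unit diverted from $n$ adds $g_n$ to the cost.

Each $p'_{u,n}$ is a function of the session of $u$. By~\eqref{eq:mean} and part (1),
\[
\E\sum_up'_{u,n}\le d_n,\qquad
\Var\Big(\sum_up'_{u,n}\Big)\le2\sum_u\E(p'_{u,n})^2\le\frac{2d_n}{k_t}.
\]
Using~\eqref{eq:plus} and the optimality of $\Phi_t$, we obtain
\[
\E\Phi_t\le F_t+\sum_{n=1}^Ng_n\Big(\sqrt{\frac{d_n}{2k_t}}+\sum_u\E(p_{u,n,t}-1/k_t)^+\Big).
\]

\textbf{(3) Total cost.}
The expected cost of slot $t$ is $\E\Phi_t+\sum_{n\ge1}g_n\E(Y_n-d_n)^+$. Lemma~\ref{lem:round} bounds the second term. Since $1/\sqrt2+\pi/(2\sqrt2)<2$, summing over $t$ proves~\eqref{eq:main}.
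\end{proof}

For the playlists of~\cite{gao}, the theorem allows unequal preferences and unknown retention.

\begin{corollary}
Suppose that each user has a list of $T$ videos, at most $s$ of which are stored at any one peer. When a user requests a video, the recommender chooses an unseen video from the list with probability proportional to a positive score. Scores may depend on the user's history, but at any moment they differ by a factor of at most $\kappa$. Users may pause or leave according to any rule based on their own history. Then MFPR, with suitable parameters, satisfies
\[
\E C\le F+4\sqrt{s\kappa T}\sum_{n=1}^Ng_n\sqrt{d_n}.
\]
\end{corollary}

\begin{proof}
At least $T-t+1$ videos are unseen in slot $t$, so $q_{u,t}(S_n)\le s\kappa/(T-t+1)$ for every peer. Take $k_t=\max\{1,(T-t+1)/(s\kappa)\}$ in~\eqref{eq:main} and use $\sum_{j\le T}j^{-1/2}\le2\sqrt T$.
\end{proof}

The excess grows as $\sqrt T$, while the peer capacity grows as $T$. For equal scores and no pauses or departures, the algorithm of~\cite{gao} has zero excess and remains preferable.

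\subsection{Algorithm Description}

Algorithm~\ref{alg} collects the steps for one slot. The first phase decides how much of each recommendation goes to each node. The second phase turns these amounts into downloads.

\begin{algorithm}[ht]
\caption{Minimum-cost Flow with Pairwise Rounding (MFPR), slot $t$}\label{alg}
\begin{algorithmic}[1]
\Require Distributions $q_{u,t}$, node data $S_n,d_n,c_n$, parameter $k_t$
\State \textbf{Phase 1: Fractional routing}
\State Compute an optimal flow $x$ in the network of Section~\ref{sec:network}
\State \textbf{Phase 2: Pairwise rounding}
\State Set $J_u\gets0$ and $r_u\gets1$ for every user
\For{each peer $n$, in uniformly random order}
\State $A\gets\{u:J_u=0,\ x_{u,n}>0\}$, and $h_u\gets x_{u,n}/r_u$ for $u\in A$
\State Apply~\eqref{eq:pivot} while two values are fractional, then round any last one by a coin
\State For $u\in A$, set $J_u\gets n$ if $h_u=1$, and $r_u\gets r_u-x_{u,n}$ otherwise
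\EndFor
\State Independently draw $V_{u,t}=v$ with probability $x_{u,v,J_u}/x_{u,J_u}$
\State Serve up to $d_n$ users with $J_u=n$ at each peer $n$, and all other downloads at the CDN
\end{algorithmic}
\end{algorithm}

MFPR keeps no state between slots and needs no model of the users. If $q_{u,t}(S_n)\le1/k$ always holds, the diversity capacities are redundant. They can then be omitted, so the algorithm need not know $k$ either.

\subsection{Complexity Analysis}

Let $K$ be the number of triples $(u,v,n)$ with $q_{u,t}(v)>0$ and $v\in S_n$. Phase 1 is one minimum-cost flow computation on a network of size $O(K+N)$. Each pivotal step fixes at least one value, so Phase 2 takes $O(K+N+|\mathcal U|)$ arithmetic operations and random draws. For rational input, all probabilities are rational numbers of polynomial length. Each slot can therefore be executed exactly in expected polynomial time using fair random bits.

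\section{Performance Evaluation}\label{sec:evaluation}

Our evaluation is analytical. In all instances constructed below, the peers have a common saving $g>0$ and each video is stored at exactly one peer. We use the following standard inequality. If $w_i$ are four-wise independent uniform signs and $X=\sum_ia_iw_i$, then
\begin{equation}\label{eq:khin}
\E|X|\ge\Big(\tfrac13\sum_ia_i^2\Big)^{1/2}.
\end{equation}
It follows from $\E X^4\le3(\E X^2)^2$ and H\"older's inequality $\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$.

\subsection{Comparative Algorithms}

\textbf{Independent draws with optimal node assignment.} Let $Nd$ users each draw uniformly from $N$ videos, one on each peer of capacity $d$. The flow bound uses no CDN traffic. As $N\to\infty$, the load of a peer tends to a Poisson variable with mean $d$. The fraction of requests sent to the CDN tends to $e^{-d}d^d/d!$, which has order $1/\sqrt d$ and is about $27\%$ for $d=2$. The instance is $N$-diverse, so for MFPR this fraction is at most $2/\sqrt{Nd}$ and tends to zero.

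\textbf{Exact rounding in each slot.} On the ring of Section~\ref{sec:ring}, this baseline sends $N/2$ requests to the CDN. Theorem~\ref{thm:sigma}(a) below, with $\sigma=N^{-1/2}$, reduces the expected number to at most $8N^{2/3}$.

\subsection{Impact of Diversity and Peer Capacity}

\begin{theorem}\label{thm:lower}
For all positive integers $k$ and $d$, there is a $k$-diverse instance with peers of capacity $d$ on which every transparent schedule, online or not, satisfies
\[
\E C-F\ge\frac{1}{5\sqrt{kd}}\cdot gNdT.
\]
In this instance, $q_{u,t}(S_n)\le1/k$ and $\sigma_{n,t}=\sqrt{d/(2k)}$ for all users, peers and slots.
\end{theorem}

\begin{proof}
\textbf{(1) Construction.}
Take $N=2k$ peers in two groups of $k$, labeled $+1$ and $-1$, and take $M=2kd$ users. Each peer stores one new video for each slot. Index the slots by the members $w$ of a four-wise independent family of uniform sign vectors in $\{\pm1\}^M$. One may use the whole cube, or a family of size $O(M^2)$~\cite{abi}.

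The first signal of user $u$ is a uniform sign $\varepsilon_u$, and later signals are constant. In slot $w$, the user is recommended a uniformly random one of the $k$ new videos in group $\varepsilon_uw_u$.

Every peer has expected demand $M/(2k)=d$, so the optimal flow uses only peers. Each $p_{u,n,t}=q_{u,t}(S_n)$ equals $0$ or $1/k$ with equal probability. Hence $\sigma_{n,t}^2=M/(4k^2)=d/(2k)$.

\textbf{(2) Overflow.}
Each group has capacity $M/2$. In slot $w$, at least $\frac12|\sum_u\varepsilon_uw_u|$ requests must therefore go to the CDN. For every fixed $\varepsilon$, inequality~\eqref{eq:khin} shows that the average of this number over the slots is at least
\[
\frac12\sqrt{M/3}=\frac{Nd}{2\sqrt6\sqrt{kd}}\ge\frac{Nd}{5\sqrt{kd}}.
\]
The bound holds for every $\varepsilon$, so it holds however the sessions are coupled.
\end{proof}

\subsection{Impact of Predictable Fluctuation}

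We now drop the diversity assumption. The optimal worst-case loss is then governed by the fluctuation of the demand forecast, and its exponent changes at $\sigma=1$.

\begin{theorem}\label{thm:sigma}
Let $g=\max_ng_n$.
\begin{enumerate}
\item[(a)] For every $\sigma\ge0$ there is a transparent online scheduler such that
\[
\E C-F\le4gNT\max\{\sigma,\sigma^{2/3}\}
\]
on every instance in which the average of $\sigma_{n,t}$ over peers and slots is at most $\sigma$.
\item[(b)] There is an absolute constant $c>0$ with the following property. For every $\sigma>0$ and every transparent online scheduler, some instance with $g_n=g>0$ and all $\sigma_{n,t}\le\sigma$ satisfies
\[
\E C-F\ge c\,gNT\max\{\sigma,\sigma^{2/3}\}.
\]
\end{enumerate}
\end{theorem}

The scheduler in (a) uses exact solutions of semidefinite programs, and we make no claim about its running time.

\begin{proof}
\textbf{(a) Upper bound.}
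Fix an integer $\ell\ge2$. Run MFPR with $k_t=1$, replacing Lemma~\ref{lem:round} by Lemma~\ref{lem:general} of Appendix~\ref{app}. That rounding has exact marginals, variance factor $7\ell$, and total overflow at most $2\lfloor N/\ell\rfloor$ per slot. Equation~\eqref{eq:total} holds with $7\ell$ in place of $2$. By Lemma~\ref{lem:time}, the scheduler is transparent and
\[
\Var\Big(\sum_up_{u,n,t}\Big)\le7\ell\sigma_{n,t}^2.
\]
As in the proof of Theorem~\ref{thm:main}, inequalities~\eqref{eq:mean} and~\eqref{eq:plus} give $\E\Phi_t\le F_t+\frac12g\sqrt{7\ell}\sum_n\sigma_{n,t}$. Hence
\[
\E C-F\le gT\Big(\tfrac12N\sigma\sqrt{7\ell}+2\lfloor N/\ell\rfloor\Big).
\]
For $\sigma=0$, take $\ell=N+1$. For $\sigma\ge1$, take $\ell=2$. For $0<\sigma<1$, take $\ell=\lfloor\sigma^{-2/3}\rfloor+1$, which lies between $\sigma^{-2/3}$ and $2\sigma^{-2/3}$. The claim follows because $\sqrt{14}/2+2<4$.

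\textbf{(b) Lower bound.}
Let $\ell\ge2$ be even. Take $N=\ell^3$ users and $N$ unit-capacity peers, both indexed modulo $N$, and let $T=2$. Each peer stores one video for each slot. In slot $1$, user $u$ is recommended the video of peer $u$ or of peer $u+1$ with equal probability. Record these outcomes as $\varepsilon_u=-1$ and $\varepsilon_u=+1$, respectively.

Divide the users into $\ell^2$ blocks of $\ell$ consecutive users, and the peers into two equal groups labeled $\pm1$. Each $w\in\{\pm1\}^{\ell^2}$ defines an instance: in slot $2$, user $u$ in block $b$ is recommended the video of a uniformly random peer in group $\varepsilon_uw_b$. Every peer has expected demand $1$ in both slots, so the optimal flow uses only peers. Moreover, $\sigma_{n,1}=0$ and $\sigma_{n,2}^2=N(2/N)^2/4=\ell^{-3}$.

Choose $w$ uniformly at random. An online scheduler learns nothing about $w$ in slot $1$, so $\varepsilon$ is independent of $w$. Let $A\le\ell^2$ be the number of blocks on which $\varepsilon$ is constant.

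In slot $1$, peer $u+1$ receives two requests exactly when $(\varepsilon_u,\varepsilon_{u+1})=(+1,-1)$. Half of the sign changes around the ring have this form. The overflow is therefore at least $(\ell^2-A)/2$.

In slot $2$, the overflow is at least $\frac12|\sum_bw_b\sum_{u\in b}\varepsilon_u|$. By~\eqref{eq:khin}, its expectation given $\varepsilon$ is at least $\frac12\ell\sqrt{A/3}\ge A/\sqrt{12}$. The expected total overflow is thus at least $\ell^2/\sqrt{12}$. For some fixed $w$, it follows that
\[
\E C-F\ge\frac{g\ell^2}{\sqrt{12}}\ge\frac17\,gNT\big(\ell^{-3/2}\big)^{2/3}.
\]
This proves (b) for $\sigma=\ell^{-3/2}$. Theorem~\ref{thm:lower} with $k=1$ proves it for $\sigma=\sqrt{d/2}$, $d=1,2,\dots$. For any $\sigma>0$, one of these values lies in $[\sigma/3,\sigma]$, which gives the general statement.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the slotted model, the flow bound can be approached without known playlists, equal preferences or users who stay to the end. It suffices to correlate random choices that the recommender already makes. For $k$-diverse recommendations and peers of capacity $d$, the optimal worst-case fraction of capacity lost is $\Theta(1/\sqrt{kd})$. MFPR attains this rate online, preserves the law of every session, and at most doubles the variance of any sum of per-user statistics. Without diversity, the optimal worst-case online loss per peer and slot is $\Theta(\max\{\sigma,\sigma^{2/3}\})$.

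Our results do not cover downloads that hold a peer for several slots, or recommenders that learn across users during the horizon. It also remains open whether a clairvoyant schedule can beat the order $\sigma^{2/3}$ for small $\sigma$.

\appendix
\section{Rounding without Diversity}\label{app}

We adapt Bansal's sub-isotropic rounding~\cite{bansal}. The trade-off below is the one known for matchings~\cite{cvz,bansal}. We include a proof because we need exact marginals, a node for every user, and a variance bound for arbitrary functions. We use one published result, due to Bansal and Garg~\cite{garg} and stated in~\cite[Theorem 2.5]{bansal}.

\begin{quote}
If $\eta>1$ and $L\subseteq\mathbb R^m$ is a subspace with $\dim L>m/\eta$, there is a nonzero positive semidefinite matrix $Q$ with range in $L$ and $Q\preceq\eta\diag(Q)$.
\end{quote}

\begin{lemma}\label{lem:general}
Let $x$ satisfy~\eqref{eq:frac}, and let $\ell\ge2$ be an integer. There are random nodes $J_u$ with $\Pr(J_u=n)=x_{u,n}$ and variance factor $7\ell$ whose loads always satisfy $\sum_{n\ge1}(Y_n-d_n)^+\le2\lfloor N/\ell\rfloor$.
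\end{lemma}

\begin{proof}
\textbf{(1) Construction.}
We update a matrix $X$, initially equal to $x$, and mark some peers as \emph{released}. Form a graph with one edge for each entry $X_{u,n}\in(0,1)$. If $n$ is an unreleased peer, the edge joins $u$ to $n$. Otherwise it joins $u$ to a private leaf. Rows sum to $1$, so no user has degree $1$. Repeat the following until no edge remains.

If some path $n_1,u_1,n_2,\dots,u_{\ell-1},n_\ell$ passes through $\ell$ distinct peers and has all its vertices of degree $2$, release $n_1$ and $n_\ell$.

Otherwise choose a component with $m\ge1$ edges. Let $L$ be the space of vectors on these edges that sum to zero at every vertex of degree at least $2$. We claim that $\dim L\ge m/(6\ell)$.

If the component is a cycle, then $m<2\ell$, and the alternating vector lies in $L$. If it is not, split its edges into $a$ maximal paths, possibly closed, whose interior vertices have degree $2$. Each path has at most $2\ell$ edges, since no release is possible. There are $m-a$ vertices of degree $2$ and at most $2a/3$ vertices of higher degree. Thus $\dim L\ge a/3\ge m/(6\ell)$, as claimed.

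Take $Q$ from the quoted result with $\eta=7\ell$, and write $Q=\sum_iz_iz_i^{\top}$ with nonzero $z_i\in L$. Let $\alpha_i,\gamma_i>0$ be maximal such that $X+\alpha_iz_i$ and $X-\gamma_iz_i$ have entries in $[0,1]$. Choose $i$ with probability proportional to $1/(\alpha_i\gamma_i)$. Move to the first point with probability $\gamma_i/(\alpha_i+\gamma_i)$, and to the second otherwise. The increment has mean zero and covariance proportional to $Q$. It preserves row sums and makes at least one more entry integral. The process therefore ends with a single $1$ in each row, which defines $J_u$.

\textbf{(2) Marginals and variance.}
The matrix $X$ is a martingale, so the marginals are exact. Summing the inequalities $Q\preceq7\ell\diag(Q)$ over its orthogonal increments shows that the final matrix satisfies
\[
\Var\Big(\sum_{u,n}b_{u,n}X_{u,n}\Big)\le7\ell\sum_{u,n}b_{u,n}^2\Var X_{u,n}
\le7\ell\sum_{u,n}b_{u,n}^2x_{u,n}
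\]
for all real $b_{u,n}$. Taking $b_{u,n}=f_u(n)-\E f_u(J_u)$ gives variance factor $7\ell$.

\textbf{(3) Overflow.}
The column sum of a peer is unchanged until the peer is released or has degree at most $1$. If the column then has a fractional entry, it contains at most $d_n-1$ ones. A peer that is never released thus ends with load at most $d_n$. A released peer has two fractional entries when released, so it ends with load at most $d_n+1$.

After a release, the peers $n_2,\dots,n_{\ell-1}$ lie in a component with fewer than $\ell$ peers. Components never merge, so different releases use disjoint sets of $\ell$ peers. There are at most $\lfloor N/\ell\rfloor$ releases, each of two peers.
\end{proof}

\end{document}
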